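\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tran}{^\intercal}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bfu}{\mathbf{u}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\title{Langevin Quasi-Monte Carlo without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin quasi-Monte Carlo (LQMC) drives the unadjusted Langevin algorithm with one full period of a linear-feedback shift register. It performs well in dimension 100, yet its known error bounds are informative only when the period is exponential in $d/h$, where $d$ is the dimension and $h$ the step size. We prove that a polynomial period is enough for well-conditioned strongly log-concave targets whose potential is a sum of ridge functions. These include regression posteriors with dense designs. For analytic losses, a period $(d/(h\varepsilon))^{O(\log^4(1/\varepsilon))}$ gives root mean squared error $\varepsilon$ over the marginals, in addition to the usual discretization bias. A single generator works for all such targets at once, and almost every generator has this property. The reason is that the Langevin algorithm behaves almost identically under Gaussian noise and under any noise with the same moments up to degree $O(\log^4(1/\varepsilon))$, whatever the dimension, step size and number of steps. We also show that the exponent of $d$ must be at least of order $\log(1/\varepsilon)$, and that without the ridge structure every fixed driving sequence needs exponential length.
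\end{abstract}

\section{Introduction}

Langevin Monte Carlo (LMC) estimates expectations under a density $\pi\propto\exp(-U)$ on $\R^d$ by averaging along a noisy gradient descent. Its main attraction is that its cost grows only polynomially with $d$. \citet{liu} proposed to replace the independent noise by the whole period of a short linear-feedback shift register (LFSR), and called the method Langevin quasi-Monte Carlo (LQMC). It was accurate on regression posteriors with step size $h=10^{-3}$ and up to $100$ parameters.

Existing theory does not explain why the method should even be approximately correct in such a regime. The chain remembers about $\ell\approx h^{-1}\log(1/h)$ steps, so an average along it is an integration rule in dimension $d\ell$. The bound of \citet{liu} contains the discrepancy of this rule, which is estimated by $n^{-1}(\log n)^{d\ell+1}\log\log n$ for a period $n$. This exceeds one for all $16\le n\le e^{d\ell}$. The difficulty is real. An LFSR of polynomial period has a state of $O(\log(d/h))$ bits, and that state determines all $d\ell$ numbers in the window.

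We ask whether LQMC keeps the polynomial dependence on dimension that motivates LMC. For potentials $U(\theta)=\sum_i w_i\varphi_i(a_i\tran\theta)$ with bounded condition number, we show that it does. No sparsity, weak interaction or decaying importance of the coordinates is required.

We prove three results. The first (Theorem~\ref{thm:moments}) says that the marginals of the Langevin iterates are determined, up to an average error $\varepsilon$, by the moments of the noise up to degree $K$. Here $K=O(\log^4(1/\varepsilon))$ for analytic $\varphi_i$, and $K$ is polynomial in $1/\varepsilon$ if the $\varphi_i'$ are only Lipschitz. It does not depend on $d$, on $h$ or on the number of steps. The second (Theorem~\ref{thm:lqmc}) deduces that LQMC, unmodified, is accurate with period $(d/(h\varepsilon))^{O(K)}$. The guarantee is deterministic, holds simultaneously for all targets in the class, and needs no assumption on Hardy--Krause variation. The third (Theorem~\ref{thm:lower}) shows that both the ridge structure and a growing exponent are needed. In particular, no error bound of the form $d^{C}n^{-c}$ is valid for LQMC.

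Section~\ref{sec:background} gives background and reviews earlier work. Section~\ref{sec:lqmc} specifies the algorithm and the property of the generator that we use. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:examples} applies them. The proofs are in Appendix~\ref{sec:proofs}. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

\section{Backgrounds}
\label{sec:background}

\subsection{Langevin Monte Carlo}

Given $\theta_0\in\R^d$ and noise vectors $\xi_1,\xi_2,\ldots\in\R^d$, the Langevin recursion is
\begin{equation}
\label{eq:lmc}
\theta_k=\theta_{k-1}-h\nabla U(\theta_{k-1})+\sqrt{2h}\,\xi_k .
\end{equation}
We write $\mu_n$ for the empirical distribution of $\theta_1,\ldots,\theta_n$. LMC takes the $\xi_k$ independent $\N(0,I_d)$.

Suppose that $U$ is $1$-strongly convex, that $\nabla U$ is $\kappa$-Lipschitz, and that $h\le1/\kappa$. Then $\theta\mapsto\theta-h\nabla U(\theta)$ is $\rho$-Lipschitz with $\rho=1-h$, and for every $\ell$
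\begin{equation}
\label{eq:sums}
h\sum_{j=0}^{\ell-1}\rho^{j}\le1,\qquad h\sum_{j=0}^{\ell-1}\rho^{2j}\le1 .
\end{equation}
LMC has a unique invariant law $\pi_h$. By Theorem~1 of \citet{dk}, its Wasserstein distance from the target satisfies
\begin{equation}
\label{eq:bias}
W_2(\pi_h,\pi)\le1.65\,\kappa\sqrt{hd}.
\end{equation}

\subsection{Quasi-Monte Carlo and bounded independence}

Classical quasi-Monte Carlo (QMC) asks that a point set be uniform in all coordinates jointly. We ask only for uniformity of its projections on $K$ coordinates at a time. A law $\nu$ on $\R^D$ \emph{matches $K$ moments} if every polynomial of total degree at most $K$ has the same mean under $\nu$ as under the standard Gaussian law $\gamma$. For example, $K$-wise independent standard normal variables match $K$ moments.

\subsection{Related work}

Completely uniformly distributed sequences were used for stochastic differential equations by \citet{hm} and for the Metropolis algorithm by \citet{ot}. \citet{cdo} proved consistency on continuous state spaces. \citet{chen} obtained the rate $n^{-1+\delta}$ for contracting chains by truncating their memory. \citet{liu} applied this argument to LMC, and \citet{th} extended it to gradient-free dynamics; see also the survey of \citet{owen}. We use the same truncation. These bounds all rely on the discrepancy of a whole window and are asymptotic in fixed dimension. \citet{drz} show by a probabilistic argument that some driving sequence, depending on the chain, nearly attains the Monte Carlo rate. Weighted spaces \citep{sw} avoid the curse of dimensionality when few coordinates matter, which is not the case here. We know of no earlier guarantee for LQMC with a period subexponential in $d$.

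Deterministic high-dimensional integration and counting have been approached by local simulation of Markov chains \citep{feng}, correlation decay \citep{gs} and zero-freeness \citep{barvinok}. Those algorithms work with the description of the integrand. In our setting the noise is fixed beforehand, and the target is accessed only through $\nabla U$. For LMC with independent noise on ridge potentials, see \citet{cpw}.

Bounded independence is known to fool halfspaces \citep{dgjsv}, Gaussian polynomial threshold functions \citep{kane,diak} and constant-depth circuits \citep{braverman}. As in these works, we control the error of a polynomial approximation by other polynomials. The new obstacle is depth: \eqref{eq:lmc} composes arbitrarily many dense nonlinear layers. Approximating a network layer by layer gives degrees that grow very quickly with depth; see \citet[Lemma~2.2]{rwl}. Our approximation operator is instead a function of the Ornstein--Uhlenbeck generator. Using holomorphy of the semigroup for dimension-free $L^p$ approximation follows \citet{mn} and \citet{ei}. \citet{diak} smooths with a different function of the same generator.

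\section{QMC for LMC in high dimensions}
\label{sec:lqmc}

\subsection{LQMC algorithm}

We use the algorithm of \citet{liu}. Let $m\ge2$ and $n=2^m-1$. A \emph{generator} of order $m$ consists of a primitive polynomial of degree $m$ over $\F_2$ and an offset $s\in\{1,\ldots,n\}$ coprime to $n$. A \emph{state} $(b_0,\ldots,b_{m-1})\in\F_2^m$ is extended to a bit sequence by the linear recurrence with that characteristic polynomial. The outputs are
\[
v_i=\sum_{j=0}^{m-1}b_{si+j}2^{-j-1}.
\]
Let $d'$ be the least integer that is at least $d$ and coprime to $n$. Since $n$ is odd, $d'\le2d$. Given a nonzero state and a shift $\Delta\in[0,1)^d$, LQMC runs \eqref{eq:lmc} for $k=1,\ldots,n$ with
\[
\bfu_k=(v_{(k-1)d'},\ldots,v_{(k-1)d'+d-1})+\Delta \bmod 1,\qquad \xi_k=\Phi^{-1}(\bfu_k),
\]
where $\Phi$ is the standard normal distribution function. Before shifting, each coordinate of $\bfu_k$ takes each value $j2^{-m}$, $1\le j\le n$, exactly once.

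We call $\Delta$ \emph{admissible} if all entries of all $\bfu_k$ lie in $[n^{-2},1-n^{-2}]$. The zero shift is admissible. A uniformly random shift is admissible with probability at least $1-2d/n$.

\subsection{Choice of the generator}

\begin{definition}
A generator is \emph{$(K,q,W)$-balanced} if, when the state is uniform on $\F_2^m$, the leading $q$ binary digits of any $K$ or fewer of the outputs $v_0,\ldots,v_{W-1}$ are independent fair bits.
\end{definition}

\begin{lemma}[Most generators are balanced]
\label{lem:generator}
If $n\ge(W2^q)^{4(K+1)}$, then all but a fraction at most $n^{-1/4}$ of the generators of order $m$ are $(K,q,W)$-balanced.
\end{lemma}

The required period is polynomial in the window length $W$. The proof also shows that balance can be checked by evaluating at most $n^{1/4}$ sparse polynomials in $\F_{2^m}$.

\section{Theoretical guarantee}
\label{sec:theory}

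We scale $\theta$ so that the strong convexity constant is one. Then $\kappa$ plays the role of the condition number.

\begin{assumption}
\label{as:convex}
The potential $U$ is $1$-strongly convex and $\nabla U$ is $\kappa$-Lipschitz. Its minimizer is $\theta^*$.
\end{assumption}

For $1\le B<\infty$, let $\cA_B$ be the class of smooth $g:\R\to\R$ with $\sup|g^{(r)}|\le r!\,B^{r-1}$ for all $r\ge1$. Let $\cA_\infty$ be the class of all $1$-Lipschitz functions.

\begin{assumption}
\label{as:ridge}
We have $U(\theta)=\sum_{i=1}^N w_i\varphi_i(a_i\tran\theta)$, where $\|a_i\|=1$, $w_i>0$,
\[
\sum_{i=1}^N w_ia_ia_i\tran\preceq\kappa I_d,\qquad\text{and}\qquad \sigma_i:=\varphi_i'\in\cA_B\ \text{ for all } i .
\]
\end{assumption}

The number of terms $N$ is unrestricted, and the individual $\varphi_i$ need not be convex.

The experiments of \citet{liu} report squared errors averaged over coordinates. We use the same criterion, maximized over coordinate systems and test functions:
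\[
\cD_B(\mu,\mu')=\sup\bigg(\frac1d\sum_{j=1}^d\Big(\int g_j(e_j\tran\theta)\,(\mu-\mu')(\rd\theta)\Big)^2\bigg)^{1/2}.
\]
The supremum is over orthonormal bases $e_1,\ldots,e_d$ and functions $g_1,\ldots,g_d\in\cA_B$. Thus $\cD_\infty$ is the root mean square of the marginal $W_1$ distances in the worst basis. Each $\cD_B$ satisfies the triangle inequality, and Jensen's inequality gives
\begin{equation}
\label{eq:w1}
\cD_B\le\cD_\infty\le W_1/\sqrt d .
\end{equation}

The idea of the analysis is as follows. Regard $\theta_k$ as a function of the noise. Using Gaussian analysis only, we approximate it by a polynomial whose degree does not depend on $k$. These polynomials satisfy \eqref{eq:lmc} up to a small residual. We show that the smallness of the residual can be verified through quadratic relations among polynomials of the same degree. It therefore persists under any noise that matches enough moments. By contraction, an approximate solution of \eqref{eq:lmc} is close to the exact one, whatever the noise. No polynomial is ever substituted into the next step, so degrees do not multiply.

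For $\varepsilon\in(0,1/2)$ and a sufficiently large absolute constant $C$, put
\[
K(\varepsilon)=
\begin{cases}
\big\lceil C\,(\kappa B\log(\kappa B/\varepsilon))^4\big\rceil, & B<\infty,\\[2pt]
\big\lceil C\,(\kappa^2\varepsilon^{-1}\log(\kappa/\varepsilon))^4\big\rceil, & B=\infty .
\end{cases}
\]

\begin{theorem}[Bounded independence suffices for LMC]
\label{thm:moments}
Let Assumptions~\ref{as:convex} and~\ref{as:ridge} hold. Fix $\theta_0$, $0<h\le1/\kappa$ and $\ell\ge1$. Let $\mu$ be the law of $\theta_\ell$ when the joint law of $(\xi_1,\ldots,\xi_\ell)$ matches $K(\varepsilon)$ moments. Let $\mu'$ be its law under independent standard Gaussian noise. Then $\cD_B(\mu,\mu')\le\varepsilon$.
\end{theorem}

\begin{theorem}[Error bound of LQMC]
\label{thm:lqmc}
Fix $d$, $\kappa\ge1$, $B\in[1,\infty]$, $0<h\le1/\kappa$ and $\varepsilon\in(0,1/2)$. Suppose that
\[
n=2^m-1\ \ge\ \Big(\frac d{h\varepsilon}\Big)^{C\,K(\varepsilon)}.
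\]
Then all but a fraction at most $n^{-1/4}$ of the generators of order $m$ have the following property. For every nonzero state, every admissible shift, every $\theta_0$, and every $U$ satisfying Assumptions~\ref{as:convex} and~\ref{as:ridge}, the output of LQMC satisfies
\begin{equation}
\label{eq:main}
\cD_B(\mu_n,\pi_h)\le\varepsilon+\frac{\|\theta_0-\theta^*\|}{nh\sqrt d}.
\end{equation}
The same bound holds for $\cD_B(\mu_n,\pi)$ after adding $1.65\,\kappa\sqrt h$.
\end{theorem}

Take $h=(\varepsilon/\kappa)^2$ and $\|\theta_0-\theta^*\|\le\sqrt d$. The total error is then at most $3\varepsilon$ with $n=(\kappa d/\varepsilon)^{O(K(\varepsilon))}$, which is polynomial in $d$ for fixed $\kappa$, $B$ and $\varepsilon$. The case $B=\infty$ requires no smoothness beyond Lipschitz derivatives $\varphi_i'$.

To control every direction separately, replace $\varepsilon$ by $\varepsilon/\sqrt d$. For $B<\infty$ this gives
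\[
\sup_{\|a\|=1,\ g\in\cA_B}\bigg|\frac1n\sum_{k=1}^ng(a\tran\theta_k)-\int g(a\tran\theta)\,\pi(\rd\theta)\bigg|
\le\varepsilon+1.65\,\kappa\sqrt{hd}+\frac{\|\theta_0-\theta^*\|}{nh}
\]
with the quasi-polynomial period $\log n=O\big((\kappa B)^4\log^5(\kappa Bd/(h\varepsilon))\big)$.

The next result limits how far Theorem~\ref{thm:lqmc} can be improved.

\begin{theorem}[Lower bounds]
\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $U(\theta)=\|\theta\|^2/2$ and $h=\kappa=B=1$, and let every coordinate of the shift equal $2^{-m-1}$. If $2\le m\le\sqrt d/4$, then every generator of order $m$ gives
\[
\cD_1(\mu_n,\pi_h)\ge c\,n^{-C/\log d}.
\]
\item[(b)] Let $d\ge C$ and $n\le e^{cd}$. For any $h>0$ and any $\theta_0,\xi_1,\ldots,\xi_n\in\R^d$, there is a potential satisfying Assumption~\ref{as:convex} with $\kappa=3$ for which the means of $\mu_n$ and $\pi$ are at distance at least $c\sqrt d$. In particular, $\cD_1(\mu_n,\pi)\ge c$.
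\end{enumerate}
\end{theorem}

For bounded $\kappa$ and $B$, the exponent of $d$ needed to guarantee \eqref{eq:main} for all allowed step sizes and shifts therefore lies between $c\log(1/\varepsilon)$ and $C\log^4(1/\varepsilon)$ as $\varepsilon\to0$. We do not know the exact power of the logarithm. Part (b) shows that Assumption~\ref{as:ridge} cannot be dropped.

Theorem~\ref{thm:lqmc} does not say that LQMC has smaller error than LMC. Part (a) shows that this can fail for test functions chosen to suit the generator. Our constants are also too large to cover the generators with $m\le32$ used in practice, and we do not treat stochastic gradients.

\section{Examples}
\label{sec:examples}

\subsection{Bayesian logistic regression}

With a standard normal prior and a design matrix $X$ with nonzero rows $x_i$,
\[
U(\theta)=\tfrac12\|\theta\|^2+\sum_i\big[\log(1+e^{x_i\tran\theta})-y_ix_i\tran\theta\big].
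\]
The prior contributes $d$ ridge terms with weight one and $\sigma(t)=t$. For observation $i$, take $a_i=x_i/\|x_i\|$, $w_i=\|x_i\|^2$ and $\sigma_i(t)=(S(\|x_i\|t)-y_i)/\|x_i\|$, where $S(t)=1/(1+e^{-t})$. Since $|S|\le1$ on the strip $|\operatorname{Im}t|\le\pi/2$, Cauchy's estimate gives $|S^{(r)}|\le r!$ on $\R$. Both assumptions hold with $\kappa=1+\|X\|_{\rm op}^2$ and $B=\sqrt\kappa$.

One generator of polynomial period thus serves all responses and all designs of bounded operator norm. With high probability this includes the proportional regime, with $O(d)$ independent rows drawn from $\N(0,\Sigma/d)$ and $\|\Sigma\|_{\rm op}=O(1)$.

\subsection{Bayesian linear and robust regression}

With the same prior, linear regression with unit noise variance has $\kappa=1+\|X\|_{\rm op}^2$ and $B=1$. Any convex loss with a $1$-Lipschitz derivative, such as the Huber loss, is covered with the same $\kappa$ and $B=\infty$.

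\subsection{Nonconvex potentials and deep networks}
\label{sec:nonconvex}

The argument for Theorem~\ref{thm:moments} has two further consequences, proved in Appendix~\ref{sec:extensions}. Let $B<\infty$.

First, convexity can be dropped on a bounded time horizon $\ell h\le T$. Under Assumption~\ref{as:ridge} alone, the conclusion of Theorem~\ref{thm:moments} holds with a number of moments depending only on $\kappa$, $B$, $T$ and $\varepsilon$.

Second, consider a sampler given by a network $x_0=\xi$, $x_l=\sigma_l(A_lx_{l-1})$, $1\le l\le L$, of width at most $p$. Suppose that $\|A_l\|_{\rm op}\le1$ and that $\sigma_l$ applies a function in $\cA_B$ to each coordinate. Matching $C(LB\log(LBp/\varepsilon))^4$ moments then determines $\E x_L$ to within $\varepsilon$ in norm. The number of moments is polynomial in the depth.

\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(1992)]{aghp} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures Algorithms}, 3:289--304, 1992.
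\bibitem[Barvinok(2026)]{barvinok} A.~Barvinok. Computing Gaussian and exponential integrals in $\R^n$. arXiv:2606.23556, 2026.
\bibitem[Braverman(2010)]{braverman} M.~Braverman. Polylogarithmic independence fools $AC^0$ circuits. \emph{J. ACM}, 57(5), 2010.
\bibitem[Chen(2011)]{chen} S.~Chen. \emph{Consistency and Convergence Rate of Markov Chain Quasi Monte Carlo with Examples}. PhD thesis, Stanford University, 2011.
\bibitem[Chen et~al.(2011)]{cdo} S.~Chen, J.~Dick and A.~B. Owen. Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. \emph{Ann. Statist.}, 39:673--701, 2011.
\bibitem[Chen et~al.(2026)]{cpw} Y.~Chen, F.~Pedrotti and P.~A. Whalley. Dimension-free regimes for unadjusted Langevin in ridge-separable models: a subspace robust Wasserstein analysis. arXiv:2610.31431, 2026.
\bibitem[Dalalyan and Karagulyan(2019)]{dk} A.~S. Dalalyan and A.~Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.}, 129:5278--5311, 2019.
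\bibitem[Diakonikolas(2026)]{diak} I.~Diakonikolas. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.
\bibitem[Diakonikolas et~al.(2010)]{dgjsv} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio and E.~Viola. Bounded independence fools halfspaces. \emph{SIAM J. Comput.}, 39:3441--3462, 2010.
\bibitem[Dick et~al.(2016)]{drz} J.~Dick, D.~Rudolf and H.~Zhu. Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. \emph{Ann. Appl. Probab.}, 26:3178--3205, 2016.
\bibitem[Eskenazis and Ivanisvili(2020)]{ei} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields}, 178:235--287, 2020.
\bibitem[Feng et~al.(2022)]{feng} W.~Feng, H.~Guo, C.~Wang, J.~Wang and Y.~Yin. Towards derandomising Markov chain Monte Carlo. arXiv:2211.03487, 2022.
\bibitem[Gamarnik and Smedira(2024)]{gs} D.~Gamarnik and D.~Smedira. Integrating high-dimensional functions deterministically. arXiv:2402.08232, 2024.
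\bibitem[Hinrichs et~al.(2014)]{hnuw} A.~Hinrichs, E.~Novak, M.~Ullrich and H.~Wo\'zniakowski. The curse of dimensionality for numerical integration of smooth functions II. \emph{J. Complexity}, 30:117--143, 2014.
\bibitem[Hofmann and Math\'e(1997)]{hm} N.~Hofmann and P.~Math\'e. On quasi-Monte Carlo simulation of stochastic differential equations. \emph{Math. Comp.}, 66:573--589, 1997.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Kane(2011)]{kane} D.~M. Kane. $k$-independent Gaussians fool polynomial threshold functions. In \emph{IEEE Conference on Computational Complexity}, 2011.
\bibitem[Liskevich and Perelmuter(1995)]{lp} V.~A. Liskevich and M.~A. Perelmuter. Analyticity of submarkovian semigroups. \emph{Proc. Amer. Math. Soc.}, 123:1097--1104, 1995.
\bibitem[Liu(2023)]{liu} S.~Liu. Langevin quasi-Monte Carlo. arXiv:2309.12664, 2023.
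\bibitem[Mendel and Naor(2014)]{mn} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 119:1--95, 2014.
\bibitem[Owen(2026)]{owen} A.~B. Owen. Randomized quasi-Monte Carlo integration. arXiv:2608.17143, 2026.
\bibitem[Owen and Tribble(2005)]{ot} A.~B. Owen and S.~D. Tribble. A quasi-Monte Carlo Metropolis algorithm. \emph{Proc. Natl. Acad. Sci. USA}, 102:8844--8849, 2005.
\bibitem[Ren et~al.(2026)]{rwl} Y.~Ren, Z.~Wang and J.~D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
\bibitem[Sloan and Wo\'zniakowski(1998)]{sw} I.~H. Sloan and H.~Wo\'zniakowski. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? \emph{J. Complexity}, 14:1--33, 1998.
\bibitem[Tan and He(2026)]{th} H.~Tan and Z.~He. Zeroth-order Langevin quasi-Monte Carlo: low discrepancy sampling with gradient-free dynamics. arXiv:2612.29489, 2026.
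\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:moments}}

Assume $B<\infty$ until the last paragraph of this subsection. Put $D=d\ell$, and write $\Theta_k(\xi)$ for $\theta_k$ as a function of $\xi=(\xi_1,\ldots,\xi_\ell)\in\R^D$. We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Assumption~\ref{as:ridge} implies
\begin{equation}
\label{eq:frame}
\sum_iw_i\le\kappa d,\qquad \Big\|\sum_iw_iy_ia_i\Big\|^2\le\kappa\sum_iw_iy_i^2\quad(y\in\R^N).
\end{equation}
For $z\in(0,1)$ and smooth $F:\R^D\to\mathbb C$, define
\[
[F]_z=\sum_{j\ge1}\frac{z^j}{j!}\,\sup_\xi\|\nabla^jF(\xi)\|_{\rm HS},
\]
where $\|\cdot\|_{\rm HS}$ is the Euclidean norm of the array of all $j$th partial derivatives.

We regard the $j$th derivative of a map $G:\R^D\to\R^d$ as a linear operator $\nabla^jG:(\R^D)^{\otimes j}\to\R^d$, with the Euclidean norm on the tensor space. Fa\`a di Bruno's formula reads
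\begin{equation}
\label{eq:faa}
\nabla^j(H\circ G)=\sum_{\cP}(\nabla^{|\cP|}H)(G)\circ\bigotimes_{S\in\cP}\nabla^{|S|}G .
\end{equation}
Here $\cP$ runs over the partitions of $\{1,\ldots,j\}$, and the operator indexed by $S$ acts on the tensor factors in $S$. The norm of a tensor product of operators between Euclidean spaces is the product of their norms. Also, for numbers $\beta_j\ge0$,
\begin{equation}
\label{eq:expformula}
\sum_j\frac{z^j}{j!}\sum_{|\cP|=r}\prod_{S\in\cP}\beta_{|S|}=\frac1{r!}\Big(\sum_{j\ge1}\beta_j\frac{z^j}{j!}\Big)^r .
\end{equation}
Hence $[g(Y)]_z\le\sum_{r\ge1}\sup|g^{(r)}|\,[Y]_z^r/r!$ for real $Y$. In particular, if $[Y]_z\le1/(4B)$, then
\begin{equation}
\label{eq:compose}
[g(Y)]_z\le1\quad(g\in\cA_B),\qquad [e^{\ii\omega Y}]_z\le e^{|\omega|/(4B)}\quad(\omega\in\R).
\end{equation}

\begin{lemma}[Regularity of the iterates]
\label{lem:regular}
Let $z=1/(9\kappa B)$. For every unit vector $a$ and $0\le k\le\ell$, the function $Y=a\tran\Theta_k$ satisfies $\|\nabla Y\|\le\sqrt2$ and $[Y]_z\le1/(4B)$.
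\end{lemma}

\begin{proof}
For $T\in(\R^d)^{\otimes r}$,
\[
\nabla^r(\nabla U)(\theta)[T]=\sum_iw_i\,\sigma_i^{(r)}(a_i\tran\theta)\,\langle a_i^{\otimes r},T\rangle\,a_i .
\]
View $T$ as a $d\times d^{r-1}$ matrix. Then $|\langle a_i^{\otimes r},T\rangle|\le\|T\tran a_i\|$ and $\sum_iw_i\|T\tran a_i\|^2\le\kappa\|T\|_{\rm HS}^2$. By \eqref{eq:frame},
\begin{equation}
\label{eq:Uderiv}
\|\nabla^r(\nabla U)\|_{\rm op}\le\kappa\,r!\,B^{r-1}.
\end{equation}

Let $\beta_j=\sup_{k\le\ell}\sup_\xi\|\nabla^j\Theta_k\|_{\rm op}$. Since $\Theta_{k-1}$ does not depend on $\xi_k$, we have $\|\nabla\Theta_k\|_{\rm op}^2\le\rho^2\|\nabla\Theta_{k-1}\|_{\rm op}^2+2h$. Thus $\beta_1\le\sqrt2$ by \eqref{eq:sums}.

For $j\ge2$, differentiate \eqref{eq:lmc} using \eqref{eq:faa}. The one-block partition combines with the first term to give $(I-h\nabla^2U)\nabla^j\Theta_{k-1}$, and $\|I-h\nabla^2U\|_{\rm op}\le\rho$. Iterating in $k$ and using \eqref{eq:sums} gives
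\[
\beta_j\le\kappa\sum_{r\ge2}r!\,B^{r-1}\sum_{|\cP|=r}\prod_{S\in\cP}\beta_{|S|}.
\]
Only $\beta_1,\ldots,\beta_{j-1}$ occur on the right. By \eqref{eq:expformula}, the partial sums $y_J=\sum_{j=1}^J\beta_jz^j/j!$ satisfy
\[
y_J\le\sqrt2\,z+\kappa\sum_{r\ge2}B^{r-1}y_{J-1}^r .
\]
If $y_{J-1}\le1/(4\kappa B)$, the right side is at most $1/(6\kappa B)+1/(12\kappa B)=1/(4\kappa B)$. By induction from $y_0=0$, this bound holds for all $J$. Finally, $\|\nabla^jY\|_{\rm HS}\le\beta_j$.
\end{proof}

We will need to square our approximating polynomials, so we approximate in $L^4$. Truncating the Hermite expansion is not adequate for this, and we use a smooth cutoff.

\begin{lemma}[Polynomial approximation in $L^4$]
\label{lem:approx}
Let $z\in(0,1)$ and $\delta\in(0,1/2)$. In every dimension $D$ there is a linear operator $\Pi$ from $L^2(\gamma)$ to the polynomials of degree at most
\[
J\le C\big(z^{-1}\log(1/(z\delta))\big)^4
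\]
with the following properties. It maps real functions to real functions, fixes affine functions, preserves the Gaussian mean, and satisfies $\|F-\Pi F\|_4\le\delta\,[F]_z$.
\end{lemma}

\begin{proof}
Write $F=\sum_{j\ge0}F_j$ for the Hermite decomposition. The Ornstein--Uhlenbeck operator $\cL f=\xi\cdot\nabla f-\sum_i\partial_i^2f$ satisfies $\cL F_j=jF_j$. For real $F$ we use the standard facts \citep{janson}
\begin{equation}
\label{eq:hermite}
\|F_j\|_4\le3^{j/2}\|F_j\|_2,\qquad \E_\gamma\|\nabla^rF\|_{\rm HS}^2=\sum_{j\ge r}\frac{j!}{(j-r)!}\|F_j\|_2^2 .
\end{equation}

\emph{Step 1: $\|e^{-t\cL^2}\|_{L^6\to L^6}\le C_0$, uniformly in $t>0$ and $D$.} This is a classical sector estimate \citep[cf.][]{lp}. For a complex polynomial $f$, integration by parts gives
\[
\E_\gamma[(\cL f)\bar f|f|^4]=3\,\E_\gamma[|f|^4\|\nabla f\|^2]+2\,\E_\gamma\Big[f\bar f^3\sum_i(\partial_if)^2\Big].
\]
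The second term has modulus at most $2/3$ of the first. The sum therefore lies in the closed sector $\Sigma$ of half-angle $\psi_0=\arcsin(2/3)<\pi/4$ about the positive axis. By H\"older's inequality,
\[
\|(\lambda-\cL)f\|_6\ge\operatorname{dist}(\lambda,\Sigma)\|f\|_6\qquad(\lambda\in\mathbb C).
\]
Fix $\psi\in(\psi_0,\pi/4)$, and let $\Gamma$ be the boundary of $\{|\arg\lambda|<\psi\}\cup\{|\lambda|<t^{-1/2}\}$. On the finite-dimensional space of polynomials up to any given degree,
\[
e^{-t\cL^2}=\frac1{2\pi\ii}\int_\Gamma e^{-t\lambda^2}(\lambda-\cL)^{-1}\rd\lambda .
\]
On $\Gamma$ the resolvent has $L^6$ norm at most $C/|\lambda|$. The factor $|e^{-t\lambda^2}|$ is at most $e$ on the arc and equals $e^{-t|\lambda|^2\cos2\psi}$ on the rays. The integral is thus bounded by an absolute constant. Polynomials are dense in $L^6(\gamma)$, so the claim follows.

\emph{Step 2: a smooth cutoff.} For an integer $r\ge1$, set
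\[
c_0=\frac1{16(1+C_0)^3},\qquad \Lambda=2\Big(\frac r{c_0z}\Big)^2,\qquad t=\frac{c_0}{\Lambda^2},\qquad G=(I-e^{-t\cL^2})^rF .
\]
Suppose that $F$ is real, has mean zero and satisfies $[F]_z\le1$. Then $F$ is $z^{-1}$-Lipschitz, so $\|F\|_6\le C/z$ by Gaussian concentration. Also $\|\nabla^rF\|_{\rm HS}\le(r/z)^r$. Since $\Lambda\ge2r$, \eqref{eq:hermite} gives
\[
\Big\|\sum_{j>\Lambda}F_j\Big\|_2\le(r/z)^r(\Lambda/2)^{-r/2}=c_0^r .
\]
For $j\le\Lambda$ we have $(1-e^{-tj^2})^r\le c_0^r$. Hence $\|G\|_2\le Cc_0^r/z$. Step 1 gives $\|G\|_6\le C(1+C_0)^r/z$. Therefore
\[
\|G\|_4\le\|G\|_2^{1/4}\|G\|_6^{3/4}\le C2^{-r}/z .
\]

\emph{Step 3: truncation.} Let $m_j=1-(1-e^{-tj^2})^r$ and $J=\lceil2/t\rceil$. For all $F\in L^2(\gamma)$, define
\[
\Pi F=F_0+F_1+\sum_{j=2}^Jm_jF_j .
\]
Then $F-\Pi F=G-(1-m_1)F_1+\sum_{j>J}m_jF_j$. We have $0\le1-m_1\le t^r\le2^{-r}$, and $0\le m_j\le re^{-tj^2}\le re^{-2j}$ for $j>J$. Since $\sqrt3e^{-2}<1/4$ and $J\ge r$, \eqref{eq:hermite} shows that $\|F-\Pi F\|_4\le C2^{-r}/z$ for $F$ as in Step 2.

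For general $F$, subtract the mean, rescale, and treat the real and imaginary parts separately. Take $r=\lceil\log_2(C/(z\delta))\rceil$. Then $J\le C(r/z)^4$, as required.
\end{proof}

The next lemma is the central step. It says that $\Pi$ nearly commutes with a nonlinearity, even under a measure that may be singular with respect to $\gamma$.

\begin{lemma}[Commutation under moment matching]
\label{lem:commute}
There is an absolute constant $C_1$ with the following property. Let $\eta\in(0,1/2)$, and let $\Pi$ and $J$ be given by Lemma~\ref{lem:approx} with $\delta=(\eta/B)^{C_1}$. Let $\nu$ match $4J$ moments. If $Y$ is real, $\|\nabla Y\|\le\sqrt2$, $[Y]_z\le1/(4B)$ and $g\in\cA_B$, then
\[
\big\|g(\Pi Y)-\Pi(g(Y))\big\|_\nu\le\eta .
\]
\end{lemma}

\begin{proof}
The operator $\Pi$ fixes constants, and $\cA_B$ is invariant under translations and under adding constants. We may therefore assume $\E_\gamma Y=0$ and $g(0)=0$. Put $P=\Pi Y$. Then $\|Y\|_4\le C$, $\|P-Y\|_4\le\delta$ and $\E_\nu P^4=\E_\gamma P^4\le C$.

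\emph{Step 1: reduction to exponentials.} Let $\tau\in(0,1/2)$ and $g_\tau(y)=g(y)e^{-\tau^2y^2}$. Then
\[
|g(y)-g_\tau(y)|\le|y|\min(1,\tau^2y^2)\le\tau y^2 .
\]
By its Taylor series, $g$ extends holomorphically to $|\operatorname{Im}y|<1/B$, with $|g(y)|\le|\operatorname{Re}y|+1$ for $|\operatorname{Im}y|\le1/(2B)$. Shifting the contour in the Fourier transform gives
\[
g_\tau(y)=\int\hat g_\tau(\omega)e^{\ii\omega y}\rd\omega,\qquad |\hat g_\tau(\omega)|\le C\tau^{-2}e^{-|\omega|/(2B)} .
\]
Put $\Omega=2B\log(B/\tau^3)$. The frequencies $|\omega|>\Omega$ contribute at most $C\tau$. Rounding the remaining frequencies to a sufficiently fine grid changes the integral by at most $\tau|y|$. We obtain a finite sum $T(y)=\sum_lc_le^{\ii\omega_ly}$ with
\begin{equation}
\label{eq:trig}
|\omega_l|\le\Omega,\qquad\sum_l|c_l|\le A:=CB\tau^{-2},\qquad|g(y)-T(y)|\le C\tau(1+y^2)\quad(y\in\R).
\end{equation}

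\emph{Step 2: repeated squaring.} Fix $|\omega|\le\Omega$. Put $\delta'=\delta e^{\Omega/(4B)}=\delta(B/\tau^3)^{1/2}$. The final choice of parameters will ensure $\delta'\le1$. Let $R\ge0$ be the least integer with $4^{-R}\le\delta'$, so that $3^R\le3\delta'^{-4/5}$. For $0\le j\le R$, define
\[
Z_j=\exp(\ii\omega2^{j-R}Y),\qquad Q_j=\Pi Z_j .
\]
By \eqref{eq:compose}, $\|Q_j-Z_j\|_4\le\delta'$. Consider the polynomials
\[
E_0=Q_0-1-\ii\omega2^{-R}P,\qquad E_j=Q_j-Q_{j-1}^2\quad(1\le j\le R).
\]
We have $|Z_0-1-\ii\omega2^{-R}Y|\le\Omega^24^{-R}Y^2$, $Z_j=Z_{j-1}^2$ and $|Z_j|=1$. It follows that
\[
\|E_0\|_2\le C\Omega^2\delta',\qquad
\|E_j\|_2\le\delta'+\|Q_{j-1}-Z_{j-1}\|_4\|Q_{j-1}+Z_{j-1}\|_4\le4\delta'.
\]
Each $|E_j|^2$ is a polynomial of degree at most $4J$, so the same bounds hold for $\|E_j\|_\nu$.

Let $X_j=|Q_j-\exp(\ii\omega2^{j-R}P)|$ and $\bar X_j=\min(1,X_j)$. At every point of $\R^D$,
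\[
\bar X_0\le|E_0|+\Omega^24^{-R}P^2,\qquad\bar X_j\le|E_j|+3\bar X_{j-1}.
\]
The second inequality is trivial if $X_{j-1}\ge1$. Otherwise it follows from $X_j\le|E_j|+X_{j-1}(2+X_{j-1})$. Hence
\[
\|\bar X_R\|_\nu\le C3^R\Omega^2\delta'\le C\Omega^2\delta'^{1/5}.
\]
Moreover, $\E_\nu|Q_R|^4=\E_\gamma|Q_R|^4\le16$, so $\E_\nu X_R^4\le C$. Since $X_R^2\le\bar X_R(1+X_R^2)$, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:expcommute}
\big\|e^{\ii\omega P}-\Pi(e^{\ii\omega Y})\big\|_\nu=\|X_R\|_\nu\le C\Omega\,\delta'^{1/10}.
\end{equation}

\emph{Step 3: conclusion.} Write
\[
g(P)-\Pi(g(Y))=\big[g(P)-T(P)\big]+\big[T(P)-\Pi(T(Y))\big]+\big[\Pi(T(Y))-\Pi(g(Y))\big].
\]
By \eqref{eq:trig}, the first bracket has $\nu$-norm at most $C\tau$. By \eqref{eq:expcommute}, the second has $\nu$-norm at most $CA\Omega\delta'^{1/10}$. The third is a polynomial of degree at most $J$. Its $\nu$-norm therefore equals its Gaussian norm, which is at most
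\[
\|\Pi(T(Y))-T(Y)\|_2+\|T(Y)-g(Y)\|_2+\|g(Y)-\Pi(g(Y))\|_2\le A\delta'+C\tau+\delta .
\]
The total is at most $C\tau+CA\Omega\delta'^{1/10}$. Choose $\tau=c\eta$ so that the first term is at most $\eta/2$. Then $A$, $\Omega$ and $\delta'/\delta$ are bounded by fixed powers of $B/\eta\ge2$. For $C_1$ large enough, $\delta'\le1$ and the second term is at most $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Take $z=1/(9\kappa B)$ and $\eta=\varepsilon/(2\kappa)$ in Lemma~\ref{lem:commute}. Then $4J\le K(\varepsilon)$. Let $\nu$ be the law of the noise, and set $P_k=\Pi\Theta_k$, applying $\Pi$ coordinatewise. Since $\Pi$ is linear and fixes affine functions, applying it to \eqref{eq:lmc} gives $P_0=\theta_0$ and
\[
P_k=P_{k-1}-h\sum_iw_i\,\Pi\big(\sigma_i(a_i\tran\Theta_{k-1})\big)\,a_i+\sqrt{2h}\,\xi_k .
\]
This is an identity between polynomials, so it holds everywhere. We rewrite it as
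\[
P_k=P_{k-1}-h\nabla U(P_{k-1})+\sqrt{2h}\,\xi_k+hr_{k-1},\qquad
r_k=\sum_iw_i\Big[\sigma_i(a_i\tran P_k)-\Pi\big(\sigma_i(a_i\tran\Theta_k)\big)\Big]a_i .
\]
Here $a_i\tran P_k=\Pi(a_i\tran\Theta_k)$. Lemmas~\ref{lem:regular} and~\ref{lem:commute}, together with \eqref{eq:frame}, give $\E_\nu\|r_k\|^2\le\kappa^2d\eta^2$. At every point of $\R^D$,
\[
\|P_k-\Theta_k\|\le\rho\|P_{k-1}-\Theta_{k-1}\|+h\|r_{k-1}\|.
\]
By \eqref{eq:sums} and Minkowski's inequality, $\E_\nu\|P_\ell-\Theta_\ell\|^2\le\kappa^2d\eta^2$.

Let $(e_j)$ be an orthonormal basis and let $g_j\in\cA_B$. The polynomial $\Pi(g_j(e_j\tran\Theta_\ell))$ has $\nu$-mean $\E_\gamma g_j(e_j\tran\Theta_\ell)$. Another application of Lemma~\ref{lem:commute} gives
\[
\big|\E_\nu g_j(e_j\tran\Theta_\ell)-\E_\gamma g_j(e_j\tran\Theta_\ell)\big|\le\|e_j\tran(\Theta_\ell-P_\ell)\|_\nu+\eta .
\]
The root mean square over $j$ is at most $\kappa\eta+\eta\le\varepsilon$.

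It remains to treat $B=\infty$. Put $\lambda=\varepsilon/(8\kappa)$. For $g\in\cA_\infty$, let $g^\lambda$ be its convolution with $\N(0,\lambda^2)$. Then $|g^\lambda-g|\le\lambda$. Placing one derivative on $g$ and the others on the Gaussian density gives $|(g^\lambda)^{(r)}|\le\sqrt{(r-1)!}\,\lambda^{1-r}$. Thus $g^\lambda\in\cA_{1/\lambda}$, and $\cD_\infty\le\cD_{1/\lambda}+2\lambda$.

The convolution $U^\lambda$ of $U$ with $\N(0,\lambda^2I_d)$ satisfies both assumptions, with $\sigma_i$ replaced by $\sigma_i^\lambda$ and $B=1/\lambda$. By \eqref{eq:frame}, $\|\nabla U^\lambda-\nabla U\|\le\kappa\lambda\sqrt d$. For any noise, the chains for $U$ and $U^\lambda$ therefore stay within $\kappa\lambda\sqrt d$ of each other. Apply the case already proved to $U^\lambda$ with accuracy $\varepsilon/2$. This needs at most $K(\varepsilon)$ moments and gives
\[
\cD_\infty(\mu,\mu')\le2\lambda+2\kappa\lambda+\varepsilon/2\le\varepsilon .\qedhere
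\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lqmc}}

\begin{proof}[Proof of Lemma~\ref{lem:generator}]
We count roots, in the manner of \citet{aghp}. Let $\beta\in\F_{2^m}$ be a root of the primitive polynomial, and let $\alpha=\beta^s$. Each generator corresponds to exactly $m$ pairs $(\alpha,\beta)$ of primitive elements, and each pair arises from exactly one generator. The states correspond linearly and bijectively to $\zeta\in\F_{2^m}$ through $b_i=\operatorname{Tr}(\zeta\beta^i)$. Digit $j$ of $v_i$, counted from $j=0$, is then $\operatorname{Tr}(\zeta\alpha^i\beta^j)$.

A family of digits is jointly uniform exactly when the corresponding elements $\alpha^i\beta^j$ are linearly independent over $\F_2$. So if the generator is not balanced, $(\alpha,\beta)$ is a zero of a nonzero polynomial
\[
\sum_{r=1}^Kx^{i_r}p_r(y)\in\F_2[x,y],\qquad0\le i_r<W,\quad\deg p_r<q .
\]
There are at most $(W2^q)^K$ such polynomials, each of total degree less than $W+q\le W2^q$. The number of primitive elements is Euler's totient of $n$, which is at least $\sqrt n$ for odd $n$. By the Schwartz--Zippel lemma, the fraction of unbalanced generators is at most $(W2^q)^{K+1}/\sqrt n\le n^{-1/4}$.
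\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lqmc}]
For a large absolute constant $C_2$, set
\[
K=K(\varepsilon/2),\qquad\ell=\Big\lceil\frac{C_2}h\log\frac1{h\varepsilon}\Big\rceil,\qquad q=\Big\lceil C_2\log\frac1{h\varepsilon}\Big\rceil,\qquad W=2d\ell .
\]
The hypothesis on $n$ implies that of Lemma~\ref{lem:generator}. It suffices to prove \eqref{eq:main} for a $(K,q,W)$-balanced generator. Extend $\xi_k$ to all $k\in\mathbb Z$ with period $n$.

By admissibility, all entries of the $\xi_k$ are bounded by $C\sqrt m$. Each coordinate of $\bfu_k$ runs through distinct points of a grid with spacing $2^{-m}$. The function $(\Phi^{-1})^4$ is monotone on each side of $1/2$. Comparing the sum with an integral, and bounding the two extreme points separately, gives
\begin{equation}
\label{eq:fourth}
\frac1n\sum_{k=1}^n\xi_{k,j}^4\le C\qquad(1\le j\le d).
\end{equation}
We also use the following consequence of contraction. Two chains started at $\theta^*$, with noises $\xi$ and $\xi'$, differ after $k$ steps by at most
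\begin{equation}
\label{eq:stable}
\sqrt{2h}\sum_{i=1}^k\rho^{k-i}\|\xi_i-\xi_i'\|.
\end{equation}
Taking $\xi'=0$ bounds the distance from $\theta^*$.

\emph{Step 1: truncating the memory.} Let $\theta_k'$ be the LQMC chain started at $\theta^*$. Then
\[
\frac1n\sum_{k=1}^n\|\theta_k-\theta_k'\|\le\frac{\|\theta_0-\theta^*\|}{nh}.
\]
Let $\Theta_\ell$ now denote the $\ell$-step map started at $\theta^*$. Put $\theta_k''=\Theta_\ell(\xi_{k-\ell+1},\ldots,\xi_k)$, and let $\mu''$ be the empirical distribution of $\theta_1'',\ldots,\theta_n''$.

For $k\ge\ell$ we have $\|\theta_k'-\theta_k''\|\le\rho^\ell\|\theta_{k-\ell}'-\theta^*\|$. By \eqref{eq:fourth} and \eqref{eq:stable}, the average of $\|\theta_k'-\theta^*\|$ is at most $C\sqrt{d/h}$. For $k<\ell$, both points lie within $C\sqrt{dm/h}$ of $\theta^*$. Thus
\begin{equation}
\label{eq:step1}
W_1(\mu_n,\mu'')\le\frac{\|\theta_0-\theta^*\|}{nh}+C\sqrt{d/h}\,\Big(e^{-h\ell}+\frac{\ell\sqrt m}n\Big).
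\end{equation}

\emph{Step 2: comparison with $K$-wise independent noise.} In the notation of the preceding proof, let $\zeta_0\ne0$ be the initial state. The window defining $\theta_k''$ is formed from among the first $W$ outputs of the state $\zeta_0\alpha^{(k-\ell)d'}$. As $k$ runs from $1$ to $n$, this state takes every nonzero value once.

Let $\zeta$ be uniform on all of $\F_{2^m}$. Keep the leading $q$ digits of each of its outputs, and replace all later digits by an infinite string of independent fair bits. Apply the shift and $\Phi^{-1}$ as in the algorithm, and call the resulting window $\tilde\xi\in\R^{d\ell}$. Its entries are $K$-wise independent standard normal variables. Let $\tilde\mu$ be the law of $\Theta_\ell(\tilde\xi)$, and let $\mu'$ be the law of $\Theta_\ell$ under $\gamma$. By Theorem~\ref{thm:moments},
\begin{equation}
\label{eq:step2a}
\cD_B(\tilde\mu,\mu')\le\varepsilon/2 .
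\end{equation}

On the event $\zeta\ne0$, let $u$ and $\tilde u$ be an original and a modified entry of the window, after shifting. They are within $2^{-q}$ of each other modulo one. Put $\tau=2^{-q/2}$, and recall that $(\Phi^{-1})'(u)\le C/\min(u,1-u)$. If $u\in[2\tau,1-2\tau]$, then $|\Phi^{-1}(u)-\Phi^{-1}(\tilde u)|\le C\tau$. The remaining values of $u$ have probability at most $C\tau$. On that event we use \eqref{eq:fourth} and the Cauchy--Schwarz inequality. Altogether,
\[
\E\big[(\Phi^{-1}(u)-\Phi^{-1}(\tilde u))^2;\,\zeta\ne0\big]\le C\sqrt\tau=C2^{-q/4}.
\]
On the event $\zeta=0$, couple $\Theta_\ell(\tilde\xi)$ with an independent draw from $\mu''$. Both $\tilde\mu$ and $\mu''$ have second moment at most $Cd/h$ about $\theta^*$. By the Cauchy--Schwarz inequality, this event contributes at most $C\sqrt{d/(hn)}$ to the transport cost. With \eqref{eq:stable} we obtain
\begin{equation}
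\label{eq:step2b}
W_1(\mu'',\tilde\mu)\le C\sqrt{d/h}\,\big(2^{-q/8}+n^{-1/2}\big).
\end{equation}

\emph{Step 3: conclusion.} Coupling with a stationary LMC chain gives $W_1(\mu',\pi_h)\le Ce^{-h\ell}\sqrt{d/h}$. Combining this with \eqref{eq:w1} and \eqref{eq:step1}--\eqref{eq:step2b}, we get
\[
\cD_B(\mu_n,\pi_h)\le\frac\varepsilon2+\frac{\|\theta_0-\theta^*\|}{nh\sqrt d}+\frac C{\sqrt h}\Big(e^{-h\ell}+2^{-q/8}+\frac{\ell\sqrt m}n+\frac1{\sqrt n}\Big).
\]
Since $h\varepsilon\le1/2$, the last term is at most $\varepsilon/2$ if first $C_2$ and then the constant in the theorem are chosen large enough. This proves \eqref{eq:main}. The statement about $\pi$ follows from \eqref{eq:bias} and \eqref{eq:w1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (a)]
Here $\theta_k=\sqrt2\,\Phi^{-1}(\bfu_k)$ and $\pi_h=\N(0,2I_d)$. The shift is admissible and moves each output to the midpoint of its cell. So $\theta_{k,j}\ne0$, and $\theta_{k,j}>0$ exactly when the leading digit of the corresponding output is one. That digit is a linear functional $\lambda_j$ of the state at the start of row $k$.

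Let $r=\lfloor2m/\log_2d\rfloor+1$, so that $r\le\sqrt d/2$. Any set of at least $d/2$ coordinates has at least $(d/(2r))^r\ge d^{r/2}>2^m$ subsets of size $r$. Two of them have the same sum of functionals. Their symmetric difference $I$ is nonempty, has size at most $2r$, and satisfies $\sum_{j\in I}\lambda_j=0$. Removing $I$ and repeating, we find at least $d/(4r)$ disjoint sets of this kind.

Fix one such $I$. Let $g(y)=ye^{-y^2}$ and $f(\theta)=\prod_{j\in I}g(\theta^{(j)})$, where $\theta^{(j)}$ is coordinate $j$. Then $\pi_h(f)=0$. For every $k$, an even number of the $\theta_{k,j}$ with $j\in I$ are positive. Hence all $f(\theta_k)$ have the same sign.

The bound $|\Phi^{-1}(u)|\ge|u-1/2|$ on the midpoint grid, together with \eqref{eq:fourth}, gives $n^{-1}\sum_k\log|g(\theta_{k,j})|\ge-C$ for every $j$. By Jensen's inequality, $|\mu_n(f)|\ge e^{-Cr}$.

Now $g(y)=\int\hat g(\omega)e^{\ii\omega y}\rd\omega$ with $\int|\hat g(\omega)|e^{|\omega|}\rd\omega\le C$. Expanding each factor of $f$ in this way, we find a nonzero $\omega\in\R^d$ supported on $I$ with
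\[
e^{-\|\omega\|}\Big|\int e^{\ii\omega\tran\theta}(\mu_n-\pi_h)(\rd\theta)\Big|\ge e^{-Cr}.
\]
For every phase $\phi$, the function $y\mapsto e^{-\|\omega\|}\cos(\|\omega\|y+\phi)$ belongs to $\cA_1$. One of these functions therefore has error at least $e^{-Cr}$ in the direction $\omega/\|\omega\|$. Directions coming from disjoint sets $I$ are orthogonal. Completing them to a basis gives
\[
\cD_1(\mu_n,\pi_h)\ge e^{-Cr}/\sqrt{4r}\ge c\,n^{-C/\log d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
We adapt the convex hull construction of \citet{hnuw}. After rescaling, it suffices to construct a $\frac12$-strongly convex potential with a $\frac32$-Lipschitz gradient.

Let $\theta_0,\ldots,\theta_n$ be the trajectory for $U_0(\theta)=\|\theta\|^2/2$. Let $H$ be the convex hull of $0$ and of those $\theta_k$ with $\|\theta_k\|\le3\sqrt d$. Fix smooth functions $\chi_1,\chi_2:[0,\infty)\to[0,1]$ such that $\chi_1=0$ near $0$, $\chi_1=1$ on $[1/16,\infty)$, $\chi_2=1$ on $[0,4]$, and $\chi_2=0$ on $[8,\infty)$. Define
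\[
\chi(\theta)=\chi_1\big(\operatorname{dist}(\theta,H)^2/d\big)\,\chi_2\big(\|\theta\|^2/d\big),\qquad V(\theta)=\sqrt d\,\theta^{(1)}\chi(\theta).
\]
The squared distance to a convex set has a $2$-Lipschitz gradient. Thus $x\mapsto V(\sqrt d\,x)/d$ is a product of three functions whose values, gradients and gradient Lipschitz constants are bounded by $C$ on $\|x\|\le3$. It vanishes for $\|x\|^2\ge8$. It follows that $|V|\le3d$ and that $\nabla V$ is $C$-Lipschitz.

For a small absolute constant $t\le1/24$, both potentials $U_\pm=U_0\mp tV$ have the required convexity and smoothness. Since $V$ vanishes near every $\theta_k$, both produce the trajectory $\theta_0,\ldots,\theta_n$.

Let $\gamma_0$ and $\gamma_\pm$ be the Gaussian densities with identity covariance and means $0$ and $(\pm t\sqrt d,0,\ldots,0)$. Under each of these three laws, Gaussian tail bounds show that, with probability at least $1-C(n+1)e^{-c_1d}$,
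\[
\tfrac34\sqrt d\le\|\theta\|\le2\sqrt d\qquad\text{and}\qquad\theta\tran y\le d/4\ \text{ for all }y\in H .
\]
Here $c_1>0$ is absolute, and the second condition needs checking only at the vertices of $H$. On this event $\operatorname{dist}(\theta,H)^2\ge9d/16-d/2=d/16$, so $\chi=1$. If $n\le e^{c_1d/2}$, the set $\{\chi\ne1\}$ therefore has probability at most $Ce^{-c_1d/2}$ under all three laws.

The function $p_\pm=\gamma_0e^{\pm tV-t^2d/2}$ is proportional to $e^{-U_\pm}$. It equals $\gamma_\pm$ on $\{\chi=1\}$ and is at most $e^{3td}\gamma_0$ everywhere. By the Cauchy--Schwarz inequality,
\[
\int(1+|\theta^{(1)}|)\,|p_\pm-\gamma_\pm|\,\rd\theta\le C\sqrt d\,e^{3td-c_1d/4}.
\]
Choosing $t\le c_1/24$ makes this exponentially small. The means of $\theta^{(1)}$ under the two targets are then $\pm t\sqrt d+o(1)$. The sample mean is the same for both targets, so it has error at least $t\sqrt d-o(1)$ for one of them. The bound on $\cD_1$ follows because $y\mapsto y$ belongs to $\cA_1$.
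\end{proof}

\subsection{Proofs for Section~\ref{sec:nonconvex}}
\label{sec:extensions}

\emph{Nonconvex potentials.} The proof of Theorem~\ref{thm:moments} uses convexity only through \eqref{eq:sums}, where $\rho$ is a Lipschitz constant of $\theta\mapsto\theta-h\nabla U(\theta)$. Under Assumption~\ref{as:ridge} alone we can take $\rho=1+h\kappa$. If $\ell h\le T$, both sums in \eqref{eq:sums} are at most $M=\max(1,Te^{2\kappa T})$. Dividing $\theta$ by $\sqrt M$ replaces $(h,\kappa,B,\varepsilon)$ by $(h/M,\kappa M,B\sqrt M,\varepsilon/\sqrt M)$ and leaves $\rho$ unchanged. After this rescaling \eqref{eq:sums} holds, and the proof applies.

\emph{Networks.} The case $a_i=e_i$, $w_i=\kappa=1$ of \eqref{eq:Uderiv} gives $\|\nabla^r\sigma_l\|_{\rm op}\le r!\,B^{r-1}$. Let
\[
y_l=\sum_{j\ge1}\frac{z^j}{j!}\sup\|\nabla^jx_l\|_{\rm op},\qquad z=\frac1{(L+4)B}.
\]
Then $y_0=z$, and \eqref{eq:faa} and \eqref{eq:expformula} give $y_l\le y_{l-1}/(1-By_{l-1})$. By induction, $y_l\le1/(z^{-1}-lB)\le1/(4B)$. Every layer is $1$-Lipschitz, so each coordinate of $A_lx_{l-1}$ satisfies the hypotheses of Lemma~\ref{lem:commute}. Hence $\Pi x_l-\sigma_l(A_l\Pi x_{l-1})$ has $L^2(\nu)$ norm at most $\eta\sqrt p$.

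Since $\Pi x_0=x_0$, summing over the layers bounds the $L^2(\nu)$ norm of $\Pi x_L-x_L$ by $L\eta\sqrt p$. Finally, $\E_\nu\Pi x_L=\E_\gamma x_L$. Taking $\eta=\varepsilon/(L\sqrt p)$ proves the claim. \qed

\end{document}
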